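# Optimal Rates for Learning Tensors of Any Order with Multilinear Spectral Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much is gained, in a tensor product reproducing kernel Hilbert space (TP-RKHS), by penalizing the singular values of the functional unfoldings instead of the RKHS norm. There are $N$ observations, the input distribution is arbitrary, and each of the $M$ factor kernels has smoothness $s$. For fixed $M$, the convex sum of nuclear norms attains $N^{-2s/(2s+1)}$, the minimax rate of a single factor. No linear estimator does so, even for rank-1 functions. Once $M$ is of order $\log N$, linear estimators slow down to about $N^{-1/2}$. We show that Schatten-$p$ penalties on nested unfoldings keep the rate of a single factor of smoothness $\min\{s,1/4+1/(2p)\}$, up to powers of $M$ and $\log N$. No family of unfoldings gives a better exponent. For the Gaussian-RBF kernel and nuclear norms the rate is $N^{-3/5}$, and we give an algorithm that attains it in time polynomial in $N$ and $M$.

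## 1 Introduction

Many standard kernels, including the Gaussian-RBF, are products of simpler kernels, and the functions they generate are tensors. Signoretto, De Lathauwer and Suykens [16] proposed to exploit this through *multilinear spectral penalties* (MSPs), which act on the singular values of the unfoldings of a function. They extended the representer theorem of [1] to these penalties, and they observed large gains over quadratic regularization with the same kernel. Their work leaves open whether an MSP provably learns faster than the RKHS norm, by how much, and which unfoldings should be penalized.

Existing theory does not settle these questions. Over the unit ball of a tensor product of $M$ Sobolev spaces, the minimax rate is $(\log^{M-1}N/N)^{2s/(2s+1)}$ [9]. Logarithmic factors that grow with the order also appear in the analysis of MSPs for covariance estimation [20]. The rate of a single factor is known for sums of a bounded number of products, by Bayesian estimation [7] or by alternating minimization from a good starting point [17]. Model selection over tree tensor networks is studied in [11]. None of these last three methods is a convex program. For finite arrays, the guarantees for sums of nuclear norms need sample sizes exponential in the order [18, 6], and the sum over single modes can be far worse than one balanced unfolding [12].

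We answer the three questions with no assumption on the input distribution and no incoherence condition. At fixed order we find the exact rate for every family of unfoldings. In particular, the convex estimator of [16] loses nothing, beyond a constant, against learning one factor. At large order we find the optimal exponent of $N$ for every Schatten penalty, and the gain over linear estimators becomes a power of $N$. Attaining this gain requires overlapping unfoldings: the partitions considered in [16] cannot provide it, whereas the nested unfoldings of [3] do.

Our main tool is a decomposition of the product kernel that depends only on the inputs. It has one part of small dimension. Each remaining part is a product of two feature maps with no dominant direction, and a function of small spectral penalty correlates weakly with noise along such a product. The argument is related to the separation of frequent and rare entries in distribution-free matrix completion [15, 5]. The low dimensional part is modelled on the tangent space projector for tensor trains [10], applied here to the kernel rather than to the unknown tensor. The lower bound for linear estimators uses the quadratic hull idea of [4].

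Section 2 introduces the spaces and the penalties, and Section 3 formulates the learning problem. Section 4 states the rates and the results on which they rest. Section 5 gives the algorithm and Section 6 concludes. Proofs are collected in the appendices.

## 2 Tensor Product Kernels and Spectral Balls

### 2.1 Preliminaries

We write $[M]=\{1,\dots,M\}$ and assume $M,N\ge2$. For $m\in[M]$, let $\mathcal H_m$ be a separable RKHS on $\mathcal X_m$ with measurable kernel $k^{(m)}$. The space $\boldsymbol{\mathcal H}=\otimes_m\mathcal H_m$ is an RKHS on $\mathcal X=\times_m\mathcal X_m$, with
$$f(x)=\langle f,\boldsymbol k_x\rangle,\qquad \boldsymbol k_x=k^{(1)}_{x^{(1)}}\otimes\cdots\otimes k^{(M)}_{x^{(M)}} .$$
For a nonempty $\beta\subsetneq[M]$, let $\boldsymbol{\mathcal H}_\beta$ and $\boldsymbol k_x^{(\beta)}$ be the corresponding partial products. The *functional unfolding* $M_\beta(f):\boldsymbol{\mathcal H}_{\beta^c}\to\boldsymbol{\mathcal H}_\beta$ is defined by $\langle u,M_\beta(f)v\rangle=\langle f,u\otimes v\rangle$. We denote by $\|\cdot\|_p$ the Schatten-$p$ (quasi-)norm. The letters $c,C$ denote positive constants that may change from line to line.

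### 2.2 Smoothness of the Factor Kernels

All upper bounds are proved under the following condition.

**Assumption 1.** *We have $k^{(m)}(x,x)\le1$. There are $s>1/2$ and $A\ge1$ such that, for all $m\in[M]$ and $n\ge1$, some subspace $V\subset\mathcal H_m$ of dimension at most $n$ satisfies*
$$\sup_x\operatorname{dist}\big(k^{(m)}_x,V\big)\le A\,n^{-\nu},\qquad \nu:=s-\tfrac12 .$$

The condition does not involve the input distribution. We call it *sharp* if each $k^{(m)}$ has, under some probability measure, eigenvalues $\lambda_j\ge cj^{-2s}$.

Sobolev and Matérn kernels of order $\tau>d/2$ on $[0,1]^d$ satisfy it sharply with $s=\tau/d$; one takes for $V$ the span of the kernel sections on a grid [21, Chapter 11]. The Gaussian-RBF kernel on a bounded interval satisfies it for every $s$, and so does the Dirac kernel on a finite set.

### 2.3 Spectral Balls

**Definition 1.** *For a nonempty family $\mathcal B$ of nonempty proper subsets of $[M]$ and $0<p\le2$, let*
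$$\|f\|_{\mathcal B,p}:=\max_{\beta\in\mathcal B}\|M_\beta(f)\|_p,\qquad \mathcal K_{\mathcal B,p}:=\{f:\|f\|_{\mathcal B,p}\le1\}.$$
*Two modes belong to the same* atom *if no $\beta\in\mathcal B$ contains exactly one of them. The size of the largest atom is denoted by $a(\mathcal B)$.*

The MSP $\sum_\beta\|M_\beta(f)\|_p^p$ lies between $\|f\|_{\mathcal B,p}^p$ and $|\mathcal B|\,\|f\|_{\mathcal B,p}^p$. We always have $\sup_x|f(x)|\le\|f\|\le\|f\|_{\mathcal B,p}$, and $p=2$ gives the RKHS norm. If all unfoldings in $\mathcal B$ have rank at most $R$, then
$$\|f\|_{\mathcal B,p}\le R^{1/p-1/2}\|f\|. \tag{1}$$
In particular, every spectral ball contains the set $\mathcal K_0$ of rank-1 tensors of norm at most one.

## 3 Learning with Spectral Penalties

### 3.1 Problem Formulation

We observe $N$ independent copies $(x_n,y_n)$ of a pair $(x,y)$ with $|y|\le2$. The law $\mu$ of $x$ is arbitrary, so the modes may be dependent. Let $f_0=\mathbb E[y|x]$, and let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$.

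We say that a spectral ball $\mathcal K$ is *learned at rate* $r_N$ if the least squares estimator $\hat f$ over $\mathcal K$ satisfies
$$\mathbb E\|\hat f-f_0\|_\mu^2\le\inf_{f\in\mathcal K}\|f-f_0\|_\mu^2+Cr_N . \tag{2}$$
For $p\ge1$ we require this for every distribution, and for $p<1$ whenever $f_0\in\mathcal K$. The estimator exists because $\mathcal K$ is weakly compact. We also consider the penalized problem of [16],
$$\min_f\ \frac1N\sum_{n\in[N]}(y_n-f(x_n))^2+\lambda\,\Omega_{\mathcal B}(f),\qquad \Omega_{\mathcal B}(f):=\sum_{\beta\in\mathcal B}\|M_\beta(f)\|_1 . \tag{3}$$

The minimax risk is $\mathcal R_N(\mathcal K)=\inf_{\hat f}\sup\mathbb E\|\hat f-f_0\|^2_\mu$, where the supremum is over distributions with $f_0\in\mathcal K$. We write $\mathcal R^{\rm lin}_N(\mathcal K)$ when $\hat f$ is restricted to *linear* estimators $\sum_ny_n\varphi_n$, in which the functions $\varphi_n$ may depend on the inputs. These include kernel ridge regression with any kernel.

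Finally, let $H(\epsilon,\mathcal K)$ be the supremum, over all finite samples, of the logarithm of the $\epsilon$-covering number of $\mathcal K$ in the empirical $L^2$ norm $\|\cdot\|_N$. Bounds on $H$ are stated for $0<\epsilon\le1$.

### 3.2 Some Special Cases

The family of singletons gives the *sum of nuclear norms* (SNN), with $a(\mathcal B)=1$. A single balanced set gives the *square norm* of [12], with $a(\mathcal B)=\lceil M/2\rceil$. The *chain*
$$\mathcal T:=\{[1],[2],\dots,[M-1]\}$$
gives the tensor train penalty of [3], with $a(\mathcal T)=1$. Table 1 summarizes the rates. Its first row is classical, and the others follow from Section 4.

Table 1: Minimax risk over the unit ball, for a Matérn factor kernel and $\rho=2s/(2s+1)$. In the last column, $C\log^2N\le M\le N^{o(1)}$ and factors $N^{o(1)}$ are omitted.

| *penalty* | *fixed order* | *large order* |
|---|---|---|
| RKHS norm | $(\log^{M-1}N/N)^{\rho}$ | $N^{-1/2}$ |
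| square norm | $(\log^{\lceil M/2\rceil-1}N/N)^{\rho}$ | $N^{-1/2}$ |
| SNN | $N^{-\rho}$ | $N^{-1/2}$ |
| chain, nuclear norms | $N^{-\rho}$ | $N^{-\min\{\rho,\,3/5\}}$ |
| chain, $0<p<2$ | $N^{-\rho}$ | $N^{-\min\{\rho,\,(p+2)/(3p+2)\}}$ |

## 4 Characterization of Rates

### 4.1 Tensors of Fixed Order

**Theorem 1** (fixed order). *Let $0<p<2$ and $a=a(\mathcal B)$. Then*
$$H(\epsilon,\mathcal K_{\mathcal B,p})\le C\epsilon^{-1/s}\log^{a-1}(2/\epsilon),$$
*and $\mathcal K_{\mathcal B,p}$ is learned at rate $r_N=(\log^{a-1}N/N)^{2s/(2s+1)}$. The constants depend only on $s,A,p,M$.*

*Proof.* See Appendix B.4. □

Thus a convex set that contains all of $\mathcal K_0$ can have the entropy of a single factor. The SNN also has a better rate than the square norm, which reverses their ranking in finite dimensional recovery [12].

### 4.2 Tensors of Arbitrary Order

We now state the main result, in which the dependence on $M$ is explicit. Let
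$$s_p:=\min\Big\{s,\ \frac14+\frac1{2p}\Big\}.$$

**Theorem 2** (arbitrary order). *The following hold with constants that depend only on $s,A,p$.*

*(a) If $1\le p<2$, then*
$$H(\epsilon,\mathcal K_{\mathcal T,p})\le CM\big(\sqrt M/\epsilon\big)^{1/s_p}\log^3(M/\epsilon),$$
*and $\mathcal K_{\mathcal T,p}$ is learned at rate*
$$r_N=M\,N^{-2s_p/(2s_p+1)}\log^3(MN).$$
*Both logarithmic factors can be dropped if $s<1/4+1/(2p)$.*

*(b) If $0<p<1$, then*
$$H(\epsilon,\mathcal K_{\mathcal T,p})\le CM^2(M^2/\epsilon)^{1/s_p}\log^6(M/\epsilon),$$
*and $\mathcal K_{\mathcal T,p}$ is learned at rate $r_N=M^3N^{-2s_p/(2s_p+1)}\log^6(MN)$.*

*Proof.* See Appendix B.5. □

For nuclear norms and $s<3/4$, the rate is just $M$ times that of one factor. For the Gaussian-RBF kernel on $[0,1]^M$ it is $MN^{-3/5}\log^3(MN)$. The rates carry over to the penalized estimator.

**Corollary 1.** *Let $r_N$ be the rate of Theorem 1 or Theorem 2(a) for $p=1$, and suppose that $\Omega_{\mathcal B}(f_0)\le B$ with $B\ge1$. There is a constant $C_0$, depending on the same parameters as in that theorem, with the following property. If $\lambda=C_0Br_N$, then with probability at least $1-e^{-Nr_N}$ every solution of (3) satisfies*
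$$\|\hat f-f_0\|_\mu^2\le3C_0B^2r_N .$$

*Proof.* See Appendix B.6. □

By (1), at fixed order the SNN therefore learns a function of unit norm and multilinear rank at most $(R,\dots,R)$ with error $O(R\,N^{-2s/(2s+1)})$.

### 4.3 Lower Bounds

**Theorem 3** (optimality). *Let $0<p<2$ and let $N$ be sufficiently large.*

*(a) If Assumption 1 is sharp and $\rho=2s/(2s+1)$, then, with $c$ independent of $N$,*
$$\mathcal R_N(\mathcal K_0)\ge cN^{-\rho},\qquad \mathcal R_N(\mathcal K_{\mathcal B,p})\ge c\Big(\frac{\log^{a(\mathcal B)-1}N}{N}\Big)^{\rho},\qquad \mathcal R_N^{\rm lin}(\mathcal K_0)\ge c\Big(\frac{\log^{M-1}N}{N}\Big)^{\rho}.$$

*(b) Let all factors have the same kernel $k$, with $k(x,x)=1$ for all $x$ and $|k(z,z')|<1$ for some $z,z'$. There are $c,C$, depending only on $k$ and $p$, such that for $M\ge C\log N$ and every family $\mathcal B$,*
$$\mathcal R_N^{\rm lin}(\mathcal K_0)\ge\frac{c}{\sqrt{N\log N}},\qquad \mathcal R_N(\mathcal K_{\mathcal B,p})\ge cN^{-\frac{p+2}{3p+2}}(\log N)^{-1/p}.$$
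*If Assumption 1 is sharp for $k$, the first bound in (a) also holds with $c$ independent of $M$.*

*(c) In the setting of (b), if $\mathcal B$ is a partition and $M\ge C\log^2N$, then $\mathcal R_N(\mathcal K_{\mathcal B,p})\ge c/\sqrt{N\log N}$.*

*Proof.* See Appendix B.7. □

For $s_p=1/4+1/(2p)$ we have $2s_p/(2s_p+1)=(p+2)/(3p+2)$. Hence the exponent in Theorem 2 cannot be improved, even by constraining all unfoldings at once.

### 4.4 A Decomposition of the Kernel

The upper bounds rest on three results. Fix a sample $x_1,\dots,x_N$. The *width* of a class $\mathcal G$ of functions is
$$w(\mathcal G):=\mathbb E\sup_{\varphi\in\mathcal G}N^{-1/2}\sum_ng_n\varphi(x_n),$$
where the $g_n$ are independent standard Gaussians.

A *feature map* $u$ sends $\mathcal X$ into a Hilbert space. Its *norm* is $\sup_x\|u(x)\|$, and its *rank* is the dimension of the span of its values. Its *covariance* is $C_u=N^{-1}\sum_nu(x_n)\otimes u(x_n)$. For $r>0$, we call a product $u\otimes v$ *$r$-diffuse* if $u$ and $v$ have norm at most one and $C_u,C_v\preceq I/r$.

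**Lemma 1.** *Let $u\otimes v$ be $r$-diffuse, and let $0\le\theta<1/2$ satisfy $\theta\le1/p-1/2$. The class $\{x\mapsto\langle u(x),Fv(x)\rangle:\|F\|_p\le1\}$ has width at most $C(1-2\theta)^{-1/2}r^{-\theta}$, with $C$ absolute.*

*Proof.* See Appendix B.1. □

**Lemma 2.** *Let $\psi_1,\dots,\psi_L$ be feature maps of norm at most one, with $L\ge2$, and let $r>0$. Write $\psi_{\le m}$ and $\psi_{>m}$ for their partial tensor products. There are orthogonal projections $P_m,Q_m$, $0<m<L$, of rank at most $r$ such that, with $u_m=P_m\psi_{\le m}$, $v_m=Q_m\psi_{>m}$ and $u_0=v_L=1$,*
$$\begin{aligned}\psi_1\otimes\cdots\otimes\psi_L={}&\sum_{m=1}^Lu_{m-1}\otimes\psi_m\otimes v_m-\sum_{m=1}^{L-1}u_m\otimes v_m\\&+\sum_{m=1}^{L-1}(\psi_{\le m}-u_m)\otimes(\psi_{>m}-v_m)\\&-\sum_{m=2}^{L-1}\big[(\psi_{\le m-1}-u_{m-1})\otimes\psi_m\big]\otimes(\psi_{>m}-v_m).\end{aligned}\tag{4}$$
*Every term in the last two sums is $r$-diffuse.*

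*Proof.* See Appendix B.2. □

Identity (4) has only $O(L)$ terms, which is the reason for the polynomial dependence on the order.

**Proposition 1.** *Suppose that $2\nu\le\theta\le1/2$, and let $D=2^J$ with $J\ge1$. For every sample there is an identity, valid on all of $\mathcal X$,*
$$\boldsymbol k_x=\xi(x)+\sum_{i\in[K]}c_i\,u_i(x)\otimes v_i(x). \tag{5}$$
*For each $i$ there is $\beta\in\mathcal T$ such that $u_i(x)\in\boldsymbol{\mathcal H}_\beta$ and $v_i(x)\in\boldsymbol{\mathcal H}_{\beta^c}$ are the images of $\boldsymbol k_x^{(\beta)}$ and $\boldsymbol k_x^{(\beta^c)}$ under linear maps of norm at most $D^{1/4}$. The product $u_i\otimes v_i$ is $r_i$-diffuse with $1\le r_i\le\sqrt D$, and*
$$K\le CMJ,\quad\sum_i|c_i|\le CM,\quad\operatorname{rank}\xi\le CMDJ,\quad\sum_i|c_i|r_i^{-\theta}\le CMD^{-\nu}J .$$
*If $2\nu<\theta$, the factor $J$ can be dropped from the last two bounds. The constants depend only on $s,A,\theta$.*

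*Proof.* See Appendix B.3. □

## 5 Algorithmic Aspects

At fixed order, the representer theorem of [16] turns the SNN problem (3) into a convex program with at most $N^M$ unknowns. This is too many when $M$ is large.

Identity (5) suggests a relaxation in which each diffuse term receives its own operator:
$$\mathcal F:=\Big\{x\mapsto\langle h,\xi(x)\rangle+\sum_{i\in[K]}c_i\langle u_i(x),F_iv_i(x)\rangle:\ \|h\|\le1,\ \|F_i\|_1\le1\Big\}. \tag{6}$$
The class $\mathcal F$ is convex. It contains $\mathcal K_{\mathcal T,1}$, as one sees by taking $h=f$ and letting the $F_i$ be unfoldings of $f$.

---

**Algorithm 1**

**Input:** two independent samples of size $N$; the first needs no labels.

1. Replace $s$ by $s_1=\min\{s,3/4\}$. Let $D$ be the least power of two with $D\ge N^{1/(2s_1+1)}$.
2. Compute (5) on the first sample, with $\theta=1/2$. Each projection is a kernel principal component analysis.
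3. Minimize the mean squared error on the second sample over $\mathcal F$, to accuracy $1/N$.

---

We assume that the factor kernels, and orthonormal bases of the subspaces in Assumption 1, can be evaluated. We count these evaluations, arithmetic operations and matrix eigendecompositions.

**Theorem 4.** *Algorithm 1 runs in time polynomial in $N$ and $M$. For every distribution, its output satisfies (2) with $\mathcal K=\mathcal K_{\mathcal T,1}$ and*
$$r_N=M^3N^{-2s_1/(2s_1+1)}\log^2N .$$
*The constant depends only on $s$ and $A$.*

*Proof.* See Appendix B.8. □

## 6 Conclusion

Spectral penalties improve on the RKHS norm by a power of $\log N$ at fixed order and by a power of $N$ at large order. At fixed order it is enough that the unfoldings separate the modes. At large order the chain attains the optimal exponent, while no partition improves on the exponent $1/2$.

The results have limits. At large order the bounds match only up to powers of $M$ and $\log N$. The exponent $3/5$ is optimal for the nuclear norm ball, but we do not know whether an efficient method can exceed it for functions of exactly low rank. We give no efficient algorithm for $p<1$. Finally, the separation at fixed order concerns kernels of finite smoothness; for the Gaussian-RBF kernel we prove a gain only at large order.

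## A Width, Entropy and Risk

This appendix collects standard arguments in the form that we need. For Sudakov's and Dudley's inequalities, symmetrization and contraction, see [8].

We say that a class $\mathcal F$ has *profile* $(D,\gamma)$ on a sample if
$$w\big(\{\varphi\in\mathcal F-\mathcal F:\|\varphi\|_N\le\epsilon\}\big)\le\epsilon\sqrt D+\gamma\qquad\text{for all }\epsilon>0 .$$

**Lemma 3.**

*(a) If $\mathcal F\subset E+\mathcal G$, where $E$ is a linear space of dimension at most $D$ and $\mathcal G=-\mathcal G$, then $\mathcal F$ has profile $(D,2w(\mathcal G))$.*

*(b) Let $\mathcal F\ni0$ be bounded by one and have profiles $(D_l,\gamma_l)$, $l\ge0$, on every sample. Then $H(2^{-L},\mathcal F)\le C\sum_{l<L}(D_l+4^l\gamma_l^2)$.*

*(c) Suppose that $H(\epsilon,\mathcal F)\le C_1Nr(\sqrt r/\epsilon)^\alpha$ for all $\epsilon\le\sqrt r$, where $\alpha<2$. Then $\mathcal F$ has profile $(CNr,C\sqrt N\,r)$, with $C$ depending only on $C_1$ and $\alpha$.*

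*Proof.* (a) Let $\Pi$ project $\mathbb R^N$ onto the restrictions of $E$ to the sample, and write $g=\Pi g+(I-\Pi)g$. The first part contributes at most $\epsilon\,\mathbb E\|\Pi g\|\le\epsilon\sqrt D$. The second annihilates $E$. The two parts are independent and centred, so by Jensen's inequality the second contributes at most $w(\mathcal G-\mathcal G)=2w(\mathcal G)$.

(b) By Sudakov's inequality, the part of $\mathcal F$ within $2^{-l}$ of any of its elements has a $2^{-l-1}$-net of log-cardinality at most $C(D_l+4^l\gamma_l^2)$. Iterate, starting from the ball of radius one around $0$.

(c) Apply Dudley's inequality and use
$$\int_0^\epsilon\sqrt{H(t,\mathcal F)}\,dt\le\int_0^{\sqrt r}\sqrt{H(t,\mathcal F)}\,dt+\epsilon\sqrt{H(\sqrt r,\mathcal F)} .\qquad\square$$

Below, $\mathbb E_N$ denotes the empirical mean.

**Lemma 4.** *Let $\mathcal F$ be bounded by $b\ge2$ and have profile $(D,\gamma)$, where $D\ge1$ is fixed and $\gamma$ may depend on the sample. Let $f^*$ minimize $\|f-f_0\|_\mu$ over $\mathcal F$, and assume that $\mathcal F$ is convex or contains $f_0$. Put $\ell_f=(f(x)-y)^2-(f^*(x)-y)^2$. With probability at least $1-e^{-t}$, all $f\in\mathcal F$ satisfy*
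$$\mathbb E\ell_f\le2\,\mathbb E_N\ell_f+C\Big(\frac{b^2(D+t)}N+\frac{b\,\mathbb E\gamma}{\sqrt N}\Big).$$

*Proof.* We use the following form of [2, Theorem 3.3]. Let a class of functions $\ell$ satisfy $|\ell|\le B$ and $\operatorname{Var}\ell\le T(\ell)\le B\,\mathbb E\ell$. Let $\phi$ be positive and nondecreasing, with $\phi(z)/\sqrt z$ nonincreasing and fixed point $z^*$. Suppose that $\phi(z)$ is at least $B$ times the expected Rademacher average of $\{\ell:T(\ell)\le z\}$. Then, with probability at least $1-e^{-t}$, all $\ell$ satisfy
$$\mathbb E\ell\le2\mathbb E_N\ell+C(z^*/B+Bt/N).$$

Let $R(z)$ be the expected Rademacher average of $\{f-f^*:\|f-f^*\|_\mu^2\le z\}$. By symmetrization and contraction, the largest value of $\|f-f^*\|_N^2$ on this set has expectation at most $z+8bR(z)$. Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian ones, so
$$R(z)\le C\sqrt{(z+8bR(z))D/N}+C\,\mathbb E\gamma/\sqrt N .$$
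Solving this inequality gives $R(z)\le\bar R(z):=C\big(\sqrt{zD/N}+bD/N+\mathbb E\gamma/\sqrt N\big)$.

The loss is $4b$-Lipschitz in $f(x)$, and either hypothesis on $\mathcal F$ gives $\|f-f^*\|_\mu^2\le\mathbb E\ell_f$. Take $B=16b^2$, $T(\ell_f)=B\|f-f^*\|_\mu^2$ and $\phi(z)=4bB\bar R(z/B)$. Then $z^*/B\le C(b^2D/N+b\,\mathbb E\gamma/\sqrt N)$. □

Each entropy bound in Theorems 1 and 2 satisfies the hypothesis of Lemma 3(c) when $r$ is the stated rate and $r\le1$. One takes $\alpha<2$ slightly larger than the exponent of $1/\epsilon$, which absorbs the logarithms. The ball then has profile
$$(CNr_N,\ C\sqrt N\,r_N). \tag{7}$$
This also holds when $r_N>1$, since every class has profile $(N,0)$. The least squares estimator has $\mathbb E_N\ell_{\hat f}\le0$, so Lemma 4 and integration over $t$ give (2). For Theorems 1 and 2 it therefore suffices to prove the entropy bounds.

## B Proofs

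We shall use a dyadic decomposition of each factor. Let $U_j$ be the sum of the subspaces of Assumption 1 for $n=1,2,4,\dots,2^j$, and put $U_{-1}=\{0\}$. Let $\kappa_{m,j}(x)$ be the projection of $k_x^{(m)}$ onto $U_j\ominus U_{j-1}$. With $A'=2^\nu A$,
$$k^{(m)}_x=\sum_{j\ge0}\kappa_{m,j}(x),\qquad\operatorname{rank}\kappa_{m,j}\le2^{j+1},\qquad\|\kappa_{m,j}(x)\|\le\Big\|\sum_{i\ge j}\kappa_{m,i}(x)\Big\|\le A'2^{-\nu j}. \tag{8}$$

### B.1 Proof of Lemma 1

Define $q\ge2$ by $1/q=1/2-\theta$. Its conjugate exponent $q'$ is at least $p$, so $\|F\|_{q'}\le1$. The width is therefore at most $\mathbb E\|\sum_ng_nZ_n\|_q$, where $Z_n=N^{-1/2}u(x_n)\otimes v(x_n)$.

The noncommutative Khintchine inequality [14, Section 9.8] states that
$$\mathbb E\Big\|\sum_ng_nZ_n\Big\|_q\le C\sqrt q\,\max\Big\{\Big\|\Big(\sum_nZ_nZ_n^*\Big)^{1/2}\Big\|_q,\ \Big\|\Big(\sum_nZ_n^*Z_n\Big)^{1/2}\Big\|_q\Big\}.$$
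Here $\sum_nZ_nZ_n^*\preceq C_u$. Since $\operatorname{tr}C_u\le1$ and $C_u\preceq I/r$, we have $(\operatorname{tr}C_u^{q/2})^{1/q}\le r^{-(q/2-1)/q}=r^{-\theta}$. The same holds for $v$. □

### B.2 Proof of Lemma 2

Let $P_m$ and $Q_m$ project onto the $\lfloor r\rfloor$ leading eigenvectors of the covariances of $\psi_{\le m}$ and $\psi_{>m}$, omitting those with eigenvalue zero. These covariances have trace at most one, so their remaining eigenvalues are at most $1/r$. Also $C_{u\otimes\psi_m}\preceq C_u\otimes I$ for every $u$. This proves the claim about diffuseness.

Let the projections act on the full tensor product, and set $P_0=Q_L=I$ and $P_L=0$. Writing $P^\perp=I-P$, we have
$$I=\sum_{m=1}^L(P_{m-1}-P_m)=\sum_{m=1}^L\Big[(P_{m-1}-P_m)Q_m+(P_m^\perp-P_{m-1}^\perp)Q_m^\perp\Big].$$
Applying this to $\psi_1\otimes\cdots\otimes\psi_L$ gives (4). □

### B.3 Proof of Proposition 1

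Apply Lemma 2 to the $M$ factors of $\boldsymbol k_x$, with $r=\sqrt D$. The second sum in (4) has rank at most $MD$, and we put it into $\xi$. The diffuse terms have coefficients $\pm1$ and contribute at most $2MD^{-\theta/2}\le2MD^{-\nu}$ to $\sum_i|c_i|r_i^{-\theta}$.

It remains to treat the $M$ terms $u\otimes k^{(m)}\otimes v$ of the first sum. Here $u$ and $v$ have norm at most one and rank at most $\sqrt D$. Expand $k^{(m)}$ by (8). The levels $j\ge J$ together give $A'D^{-\nu}$ times a $1$-diffuse product.

Fix $\eta\in[\nu/\theta,1/2]$, in the interior of this interval if $2\nu<\theta$. For $j<J$, apply Lemma 2 again to the three maps
$$u,\qquad\kappa_{m,j}/(A'2^{-\nu j}),\qquad v,$$
with $r=2^{\eta(J-j)}\in[1,\sqrt D]$. If $m=1$ or $m=M$, omit the trivial factor. The first two sums in (4) go into $\xi$. Their total rank is at most
$$2r\sqrt D+2^{j+2}r^2\le2D\,2^{-j/2}+4D\,2^{-(1-2\eta)(J-j)}. \tag{9}$$
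There are at most three diffuse terms. Each is split at $[m-1]$ or $[m]$ and has coefficient $\pm A'2^{-\nu j}$. Each therefore contributes
$$A'2^{-\nu j}r^{-\theta}=A'D^{-\nu}\,2^{-(\theta\eta-\nu)(J-j)} \tag{10}$$
to $\sum_i|c_i|r_i^{-\theta}$.

Summing (9) and (10) over $j<J$ gives at most $CDJ$ and $CD^{-\nu}J$. If $\nu/\theta<\eta<1/2$, the sums are geometric and the factor $J$ disappears. Summing over $m$ gives the last two bounds of the proposition.

The bounds on $K$ and $\sum_i|c_i|$ follow by counting and from $\sum_j2^{-\nu j}<\infty$. Finally, each $u_i$ and $v_i$ arises from a partial product of kernel sections by projections and at most one rescaling, by a factor of at most $D^\nu\le D^{1/4}$. □

### B.4 Proof of Theorem 1

**Reduction to atoms.** Consider the product of the kernel sections in one atom, and expand each factor by (8). The resulting blocks are mutually orthogonal. Those whose levels sum to at most $J$ have total rank at most $C2^J(1+J)^{a-1}$. The others have total squared norm at most $C2^{-2\nu J}(1+J)^{a-1}$.

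Hence the kernel of an atom satisfies Assumption 1 with right-hand side $Cn^{-\nu}\log^b(2n)$, where $b=(a-1)s$. We now regard the $L\ge2$ atoms as the modes. For them, (8) holds with norm bound $C2^{-\nu j}(1+j)^b$.

**Blocks.** Expand $\boldsymbol k_x$ into blocks indexed by levels $(j_1,\dots,j_L)$. The series converges absolutely and uniformly. For a given block, let $j$ be the sum of its levels and $h$ the second largest level. At most $L(1+h)^{L-1}$ blocks share the pair $(j,h)$.

Some $\beta\in\mathcal B$ separates the two atoms with the largest levels. Across this set the block equals $\omega\,\psi_1\otimes\psi_2$, where $\psi_1,\psi_2$ have norm at most one and
$$\operatorname{rank}\psi_1,\ \operatorname{rank}\psi_2\le C2^{j-h},\qquad\omega\le C2^{-\nu j}(1+j)^b(1+h)^{bL}.$$

Let $\theta=\min\{1/p-1/2,\ 1/4,\ \nu/4\}$ and $\delta=\theta/(2\nu)$. Fix $J\ge0$ and put $t=j-J+\delta h$. We build a feature map $\xi$ of small rank as follows.

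- If $t\le0$, put the whole block into $\xi$. Its rank is at most $C2^j=C2^{J-\delta h-|t|}$.
- If $t>0$, apply Lemma 2 to $\psi_1\otimes\psi_2$ with $r=2^{h-2t}$, and put the first two sums, multiplied by $\omega$, into $\xi$. Their rank is at most $Cr2^{j-h}=C2^{J-\delta h-t}$.

In the second case one diffuse term remains. Pair it with all $f\in\mathcal K_{\mathcal B,p}$. By Lemma 1 and $j\le J+t$, the resulting class has width at most
$$C\omega\,2^{-\theta(h-2t)}\le C\,2^{-\nu J}(1+J)^b\cdot2^{-\theta h/2}(1+h)^{bL}\cdot2^{-\nu t/2}(1+t)^b .$$

**Summation.** For fixed $h$, the values of $t$ lie in a translate of the integers. Both the ranks and the widths are therefore summable over all blocks. By Lemma 3(a), the ball has profile
$$\big(C2^J,\ C2^{-\nu J}(1+J)^b\big)$$
on every sample. At scale $2^{-l}$, choose $2^J\asymp2^{l/s}(1+l)^{a-1}$. Then $D_l+4^l\gamma_l^2\le C2^{l/s}(1+l)^{a-1}$, and Lemma 3(b) completes the proof. □

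### B.5 Proof of Theorem 2

**Part (a).** Pair (5) with $f\in\mathcal K_{\mathcal T,p}$, and use Lemmas 1 and 3(a).

If $s<1/4+1/(2p)$, choose $\theta$ with $2\nu<\theta<1/p-1/2$. This gives the profile $(CMD,\,CMD^{-\nu})$.

Otherwise, lower $s$ to $s_p$ and take $\theta=2\nu=1/p-1/2$ in Proposition 1. Apply Lemma 1 with $\theta'=\theta J/(J+1)$. Then
$$(1-2\theta')^{-1}\le J+1,\qquad r_i^{-\theta'}\le2r_i^{-\theta}, \tag{11}$$
which gives the profile $(CMDJ,\,CMD^{-\nu}J^{3/2})$.

In both cases, choose $D\asymp(2^l\sqrt M)^{1/s}$ at scale $2^{-l}$. Then $4^lM^2D^{-2\nu}\asymp MD$, and Lemma 3(b) gives the claim.

This argument uses only that $\boldsymbol k_x$ is a product of feature maps satisfying Assumption 1. The entropy bound therefore also holds for $\{x\mapsto\langle f,\psi(x)\rangle:f\in\mathcal K_{\mathcal T,p}\}$, for any other such product $\psi$.

**Part (b).** If $s\le3/4$, use $\mathcal K_{\mathcal T,p}\subset\mathcal K_{\mathcal T,1}$. Otherwise, lower $s$ to $s_p$. With $\theta=1/p-1/2$, we then have $1/4<\nu\le\theta/2$.

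Let $f\in\mathcal K_{\mathcal T,p}$. In each unfolding, the singular values beyond the first $R$ have $\ell_2$ norm at most $R^{-\theta}$. Let $S_m$ project onto the $R$ leading left singular vectors of $M_{[m]}(f)$. As in tensor train truncation [13], all chain unfoldings of $S_1S_2\cdots S_{M-1}f$ have rank at most $R$, and
$$\|f-S_1\cdots S_{M-1}f\|^2\le\sum_m\|f-S_mf\|^2\le MR^{-2\theta}.$$
Taking differences of these truncations for $R=1,2,4,\dots$ gives $f=\sum_{i\ge0}f^{(i)}$. The tensor $f^{(i)}$ has chain ranks at most $2^{i+1}$, and
$$\|f^{(i)}\|\le C\sqrt M\,2^{-\theta i},\qquad\|f^{(i)}\|_{\mathcal T,1}\le C\sqrt M\,2^{(1/2-\theta)i}.$$

Fix $D=4^I$ with $I\ge1$. For $i\le I$, put $d_i=D/4^i$. Let $\Pi_m$ project onto the subspace of Assumption 1 for $n=d_i$, and set $\tilde f^{(i)}=(\otimes_m\Pi_m)f^{(i)}$. Telescoping gives
$$f^{(i)}(x)=\tilde f^{(i)}(x)+\sum_{m\in[M]}\langle f^{(i)},\psi^{i,m}(x)\rangle,$$
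where
$$\psi^{i,m}=\bigotimes_{l<m}\Pi_lk^{(l)}\ \otimes\ \Pi_m^\perp k^{(m)}\ \otimes\ \bigotimes_{l>m}k^{(l)} .$$

The map $\Pi_m^\perp k^{(m)}$ has norm at most $Ad_i^{-\nu}$. Its distance from a suitable $n$-dimensional subspace is at most
$$A\max\{n,d_i\}^{-\nu}\le Ad_i^{1/4-\nu}n^{-1/4}.$$
After division by $Ad_i^{1/4-\nu}$, the product $\psi^{i,m}$ therefore satisfies Assumption 1 with smoothness $3/4$. So $\langle f^{(i)},\psi^{i,m}\rangle$ belongs to a class covered by part (a), with $p=1$, scaled by at most
$$C\sqrt M\,2^{(1/2-\theta)i}d_i^{1/4-\nu}=C\sqrt M\,D^{1/4-\nu}2^{(2\nu-\theta)i}\le C\sqrt M\,D^{1/4-\nu}.$$
The tail obeys the same bound, since $\|\sum_{i>I}f^{(i)}\|_{\mathcal T,1}\le C\sqrt M\,D^{1/4-\theta/2}$.

Apply part (a) at radius $\sqrt M\,D^{-3/4}$. Each of these $M(I+1)+1$ scaled classes then has a net of radius $CMD^{-s}$ and log-cardinality at most $CMD\log^3(MD)$.

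It remains to cover the tensors $\tilde f^{(i)}$. After division by $C\sqrt M$, such a tensor has an orthogonalized tensor train representation [13] with $M$ cores. Each core is a matrix with at most $4^{i+1}d_i=4D$ entries and operator norm at most one. Changing each core by at most $\delta$ within the operator norm ball changes the tensor by at most $M\delta$ in $\boldsymbol{\mathcal H}$, and hence uniformly on $\mathcal X$. A volume argument gives a net of radius $D^{-s}$ and log-cardinality at most $CMD\log(MD)$.

Adding all the nets yields
$$H\big(CM^2D^{-s}\log D,\ \mathcal K_{\mathcal T,p}\big)\le CM^2D\log^4(MD).$$
Take $D$ to be a sufficiently large multiple of $(M^2\log(M/\epsilon)/\epsilon)^{1/s}$, and use $4+1/s\le6$. □

### B.6 Proof of Corollary 1

The set $\{\Omega_{\mathcal B}\le3B\}$ contains $f_0$ and lies in $3B\,\mathcal K_{\mathcal B,1}$. By (7) and Lemma 4, with the stated probability all its elements satisfy
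$$\|f-f_0\|_\mu^2\le2\mathbb E_N\ell_f+C_0B^2r_N=2\mathbb E_N\ell_f+\lambda B .$$

Let $f$ lie on the segment from $f_0$ to $\hat f$. Convexity of (3) gives $\mathbb E_N\ell_f+\lambda\Omega_{\mathcal B}(f)\le\lambda B$. If $\Omega_{\mathcal B}(f)\le3B$, it follows that
$$\|f-f_0\|_\mu^2+2\lambda\Omega_{\mathcal B}(f)\le3\lambda B,$$
and so $\Omega_{\mathcal B}(f)\le3B/2$. By continuity along the segment, the inequality holds at $\hat f$. □

### B.7 Proof of Theorem 3

**Two general bounds.** Suppose that $e_1,\dots,e_d\in\mathcal K_0$ are orthonormal in $\boldsymbol{\mathcal H}$ and orthogonal in $L^2(\mu)$, with $\|e_i\|_\mu^2\ge\Lambda$. Suppose also that $\mathcal K$ contains the $\boldsymbol{\mathcal H}$-ball of radius $\tau\le1$ in their span. We claim that
$$\mathcal R_N(\mathcal K)\ge c\min\{\tau^2\Lambda,d/N\},\qquad\mathcal R_N^{\rm lin}(\mathcal K_0)\ge\tfrac14\min\{\Lambda,d/N\}. \tag{12}$$

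Put $\phi_i=e_i/\|e_i\|_\mu$. For the first bound, consider the functions $\delta\sum_i\pm\phi_i$ with $d\delta^2=\min\{\tau^2\Lambda,d/N\}$. They lie in $\mathcal K$ and are bounded by one. Use labels $\pm2$ with these conditional means. Neighbouring hypotheses have Kullback–Leibler divergence at most $CN\delta^2\le C$, so Assouad's lemma [19, Theorem 2.12] gives risk at least $cd\delta^2$.

For the second bound, take $f_0=\sqrt\Lambda\,\phi_i$ and independent uniform noise $\pm1$. Define the matrices $W_{in}=\langle\varphi_n,\phi_i\rangle_\mu$ and $\Phi_{ni}=\phi_i(x_n)$. The risk averaged over $i$ is at least
$$\frac\Lambda d\,\mathbb E\|W\Phi-I\|_2^2+\mathbb E\|W\|_2^2 .$$
If $\mathbb E\operatorname{tr}W\Phi\le d/2$, the first term is at least $\Lambda/4$. Otherwise, the Cauchy–Schwarz inequality and $\mathbb E\|\Phi\|_2^2=Nd$ show that the second is at least $d/(4N)$.

**Part (a).** Let $\mu$ be the product of the measures given by sharpness, and choose $L$ modes. Take products of eigenvectors whose indices satisfy $j_1\cdots j_L\le T$ in these modes and equal one in the others. Then $d\ge cT\log^{L-1}T$ and $\Lambda\ge cT^{-2s}$.

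Choose $T^{2s+1}\asymp N/\log^{L-1}N$ and apply (12) with $\tau=1$. The three bounds follow by choosing one mode, a largest atom, and all modes, respectively. In the second case, every element of the span has rank at most one across every $\beta\in\mathcal B$.

**Part (b).** Let $L$ modes be independent and uniform on $\{z,z'\}$, and fix the other modes at $z$. In a varying mode, the covariance of the kernel section has eigenvalues $1-\eta$ and $\eta$, where $\eta=(1-|k(z,z')|)/2\in(0,1/2]$.

Let $j=\lfloor\eta L\rfloor$. Consider the products that use the second eigenvector in exactly $j$ varying modes, the first in the other varying modes, and $k_z$ in the fixed modes. For these products,
$$d=\binom Lj,\qquad\Lambda=\eta^j(1-\eta)^{L-j},\qquad\frac c{\sqrt L}\le d\Lambda\le1,$$
by Stirling's formula. Increasing $L$ by one multiplies $\Lambda$ by $\eta$ or $1-\eta$. So for any fixed $\alpha\in(0,1)$ we can arrange $\Lambda\asymp N^{-\alpha}$ with $L\le C\log N$. The choice $\alpha=1/2$ gives the bound for linear estimators.

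Now let $f$ lie in the span of these products, and let $\beta$ contain $l$ varying modes. The operator $M_\beta(f)$ is a direct sum of blocks of sizes $\binom li\times\binom{L-l}{j-i}$. By the Cauchy–Schwarz inequality and Vandermonde's identity,
$$\operatorname{rank}M_\beta(f)\le\sum_{i=0}^j\sqrt{\binom li\binom{L-l}{j-i}}\le\sqrt{(j+1)d}.$$
Put $\theta=1/p-1/2$. By (1), we may take $\tau^2=((j+1)d)^{-\theta}\ge(\Lambda/(j+1))^{\theta}$, whatever the family $\mathcal B$. With $\alpha=1/(2+\theta)$, (12) gives
$$\mathcal R_N(\mathcal K_{\mathcal B,p})\ge cN^{-\frac{1+\theta}{2+\theta}}(\log N)^{-\max\{\theta,1/2\}},$$
which implies the stated bound.

For the last assertion of (b), vary one mode as in part (a) and fix the others at $z$. Since $k(z,z)=1$, the fixed modes do not affect the constant.

**Part (c).** Take the value of $L$ that corresponds to $\alpha=1/2$. If $M\ge L^2$, the partition has either a cell with at least $L$ modes or at least $L$ cells. Choose the varying modes within one cell or in distinct cells, accordingly. All unfoldings in $\mathcal B$ then have rank at most two on the span, and (12) applies with $\tau=2^{-\theta}$. □

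### B.8 Proof of Theorem 4

**Risk.** By (5), $\|\xi(x)\|\le1+\sum_i|c_i|$. Hence the class (6) is bounded by $b=CM$.

For $\beta\in\mathcal T$, compare the covariances of $\boldsymbol k^{(\beta)}$ and $\boldsymbol k^{(\beta^c)}$ on the two samples. Let $\Delta$ be the largest Hilbert–Schmidt norm among these $2(M-1)$ differences. By independence, $\mathbb E\Delta^2\le4M/N$.

On the second sample, Proposition 1 shows that the covariances of $u_i$ and $v_i$ have operator norm at most
$$\frac1{r_i}+\sqrt D\,\Delta\le\frac{1+D\Delta}{r_i}.$$
By Lemmas 1 and 3(a), together with (11), the class $\mathcal F$ has on that sample the profile
$$\Big(CMDJ,\ \ C(1+D\Delta)^{1/2}MD^{-\nu}J^{3/2}\Big).$$
Since $D\le2\sqrt N$, we have $\mathbb E(1+D\Delta)^{1/2}\le CM^{1/4}$.

Apply Lemma 4 conditionally on the first sample, and then average. The expected excess risk over $\mathcal F$, and hence over $\mathcal K_{\mathcal T,1}\subset\mathcal F$, is at most
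$$C\,\frac{M^3DJ}N+C\,\frac{M^{9/4}D^{-\nu}J^{3/2}}{\sqrt N}\le CM^3N^{-2s_1/(2s_1+1)}\log^2N .$$

**Running time.** The range of each projection in Lemma 2 lies in the span of $N$ values of a feature map. It is found from their Gram matrix. The construction in Appendix B.3 has only two levels. Hence $u_i(x)$, $v_i(x)$ and $\xi(x)$ are combinations of polynomially many rank-1 tensors, whose factors are kernel sections or their dyadic parts. All inner products between them can be computed in polynomial time.

As in [1], projecting $h$ and compressing each $F_i$ onto the spans of the features of the second sample preserves the fitted values and does not increase the norms. Step 3 is therefore a semidefinite program in one vector of length at most $N$ and $O(M\log N)$ matrices of size at most $N\times N$. □
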